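# The Upload Cost of Hidden Representation Sharing among Independent Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Graph Federated Learning (GFL), a client's loss is a nonlinear function of a weighted sum of hidden representations held by different clients. Wu et al. (2022) let each client upload its mean representation and mean Jacobian, which can leave a constant error in the gradient. We ask how long one deterministic upload must be to reduce this error to $\varepsilon$.

Assume $N$ independent clients, representations in $[-R,R]^d$ with $d$ fixed, and bounded Jacobians with respect to $p$ parameters. Let the aggregation matrix be nonnegative, with largest row sum one and largest off-diagonal entry $a$. For cross-entropy, $p+pa/\varepsilon+1/\varepsilon$ bits per client suffice, up to a factor $\mathrm{polylog}(NR/\varepsilon)$. When $\varepsilon$ is small and $R$ is large, this many are also necessary, up to a constant, on every graph where each client weights itself and a neighbor. For private logistic heads, the same holds with $a/\varepsilon$ and $1/\varepsilon$ raised to the power $2d/(d+1)$.

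The upper bounds follow from a transfer theorem. For any family of losses with bounded Lipschitz gradients, it turns a code for one edge into a code for the whole graph, with only polylogarithmic losses in $N$. The results concern communication, and we do not claim computational efficiency.

## 1 Introduction

Graph Federated Learning, as formulated by Wu, Zhang, Li, Yang and Li [1], places a client at each node of a graph. A shared encoder maps each client's data to a hidden representation, and a node is classified from a weighted sum of these representations. No client can compute its own gradient without information about the others. In the algorithm GFL-APPNP of [1], that information is uploaded once per round and consists of a mean representation and a mean Jacobian.

Means are not enough when local data are random. Suppose a neighbor contributes $-u$ to a binary logit with probability $2/3$, and $2u$ otherwise. Its mean gives a class probability of $1/2$, while the true expectation approaches $1/3$ as $u$ grows. The proof of Lemma C.1 in [1] omits the variability of the neighbor's sample, so this error does not appear there.

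There are two standard remedies. Uploading random samples has a cost that grows as $\varepsilon^{-2}$. Uploading a geometric approximation of each local distribution has a better exponent, but replacing $N$ distributions one at a time calls for accuracy $\varepsilon/N$ in each. This leaves a basic question: **how long must the upload be, and how does the answer depend on the graph?**

**Contributions.** We answer this question up to logarithmic factors for two standard families of losses. All results assume independent clients, bounded representations and Jacobians, and a nonnegative linear aggregator.

- We prove matching bounds in fixed hidden dimension for multiclass cross-entropy and for private logistic heads (Theorem 4.1). The governing graph parameter is the largest off-diagonal weight $a$. The lower bound holds for each graph in which every client weights itself and a neighbor. It requires small $\varepsilon$ and a range that permits logits of order $1/\varepsilon$.
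- We prove a transfer theorem from one edge to any graph, for arbitrary losses with bounded Lipschitz gradients (Theorem 4.2). It replaces the factor $N$ in the required accuracy by a polylogarithm.
- With a smooth encoder and cross-entropy, the resulting scheme attains the rate $O(1/\sqrt{NT}+NI^2/T)$ sought in [1] (Corollary 4.3).

The lower bounds concern gradient estimation from one upload. They do not bound the total cost of arbitrary interactive training.

## 2 Related Works

**Federated Learning on Graphs.** FedGCN [2], GLASU [3] and CE-FedGNN [4] reduce how often embeddings are exchanged. The last obtains the rate $O(T^{-1/2})$ with $O(T^{3/4})$ rounds. These works analyze particular algorithms, whereas we optimize over all encodings of an upload.

**Distributed Estimation.** Gopalan et al. [5] study the expectation of a bounded function of two separately held distributions. In general, one-way protocols need order $\varepsilon^{-2}$ communication, and a second round reduces the dependence to $\varepsilon^{-1}$. For a single distribution, the exponents $1$ and $2d/(d+1)$ are classical. They come from approximations for boxes [6] and halfspaces [7], with corresponding lower bounds in discrepancy theory [8]. Huang and Yi [9] treat unions of distributed point sets. Our problem concerns sums of independent vectors, together with their Jacobians.

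**Sums of Independent Variables.** The discretizations of product distributions in [10, 11] use a number of cells per coordinate that grows at least linearly in $N$. Moment matching gives small covers for sums whose terms have small supports [12, 13]. We combine moment matching with two other known ideas. One is spanning by dissociated sets [14], a relative of which is used to sparsify Cayley graphs [15]. The other is that small entropy increments imply approximate translation invariance [16]. We know of no earlier transfer theorem for arbitrary test functions and arbitrary, non-identical summands.

**Notations.** $[N]=\{1,\dots,N\}$. Norms are Euclidean for vectors and Frobenius for matrices. For a signed measure, $\|\cdot\|_1$ is its total variation norm. We write $\sigma(t)=1/(1+e^{-t})$, $\Delta_vg=g(\cdot+v)-g$, and $\mathrm{MI}$ for mutual information in nats. The vector $e_1$ is the first standard basis vector.

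## 3 Graph Federated Learning with One Upload

### 3.1 Preliminaries

Client $j$ draws a sample with features $x_j$ and computes $h_j=\Psi(x_j;W)\in\mathbb R^d$, where $W\in\mathbb R^p$. Let $J_j\in\mathbb R^{d\times p}$ be its Jacobian in $W$. Given an aggregation matrix $A$, the objective is
$$F(W)=\frac1N\sum_kF_k(W),\qquad F_k(W)=\mathbb E\,\ell\Big(\sum_jA_{kj}h_j\Big).$$
The loss $\ell$ is determined by the label and any private head of client $k$. Let $\mathcal F$ be the family of possible gradients $f=\nabla\ell$. Our two main examples are:

- **Cross-entropy:** $\ell(z)=\log\sum_ie^{z_i}-z_y$, with $y\in[d]$ and $d\ge2$. This is the loss of GFL-APPNP.
- **Logistic heads:** $\ell(z)=\log(1+e^{\langle\theta,z\rangle+\theta_0})$, with $\|\theta\|\le1$ and $\theta_0\in\mathbb R$.

### 3.2 Problem Formulation

Fix $W$, and let $\mu_j$ be the law of $(h_j,J_j)$. Given its own $(h_k,J_k,f)$, client $k$ needs
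$$G_k=\mathbb E\Big[\Big(\sum_jA_{kj}J_j\Big)^{\!\top}f\Big(\sum_jA_{kj}h_j\Big)\Big],\tag{1}$$
where the expectation is over the other clients. This is an unbiased stochastic gradient of $F_k$.

In a *sharing scheme*, each client deterministically encodes its law in $B$ bits. A decoder receives the messages, $A$, $k$ and $(h_k,J_k,f)$. The scheme has *error $\varepsilon$* if its output is within $\varepsilon$ of $G_k$ for all laws and all such queries. Let $\mathsf B(A,\varepsilon)$ be the least possible $B$. Encoders may differ between clients and may depend on $A$. Only uploads are counted.

The *edge cost* $\mathsf E_p(\delta)$ is the analogous quantity for one sender. It is the least length of a code under which any two laws with the same codeword have values of
$$\mathbb E\,[J^\top f(\alpha h+t)]\tag{2}$$
within $\delta$ of each other, for all $f\in\mathcal F$, $\alpha\in[0,1]$ and $t\in[-R,R]^d$.

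## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1** (Independent Bounded Clients). The $N\ge2$ clients draw independent samples, with $h_j\in[-R,R]^d$ and $\|J_j\|\le1$, where $R\ge1$.

**Assumption 2** (Regular Losses). Every $f\in\mathcal F$ is 1-Lipschitz and satisfies $\|f\|\le2$ on $\mathbb R^d$.

**Assumption 3** (Normalized Aggregator). $A$ is nonnegative, is not diagonal, and has largest row sum one.

We use three parameters of $A$:
$$a=\max_{k\ne j}A_{kj},\qquad b=\max_k\sum_{j\ne k}A_{kj},\qquad a_0=\min_k\min\Big\{A_{kk},\ \max_{j\ne k}A_{kj}\Big\}.$$

**Interpretation of Assumptions.** (i) The formulation in [1] also allows correlated clients, but then the local laws do not determine the gradient. Every law allowed by Assumption 1 occurs at $W=0$ for the encoder $h+JW$. (ii) Both of our families satisfy Assumption 2. (iii) The row sums can be normalized by rescaling the representations, which rescales $R$ and $\varepsilon$. For APPNP with a fixed teleport probability on a graph without isolated nodes, $a_0=\Omega(N^{-3/2})$ after this rescaling.

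### 4.2 Upload Complexity

**Theorem 4.1.** *Let $\beta=1$ for cross-entropy and $\beta=2d/(d+1)$ for logistic heads. For $0<\varepsilon\le1$, put*
$$\mathsf M=p+p\,(a/\varepsilon)^\beta+\varepsilon^{-\beta}.$$
*Under Assumptions 1 and 3, there are $c,C>0$, depending only on $d$, such that:*

*(i) $\mathsf B(A,\varepsilon)\le\mathsf M\log^C(4NR/\varepsilon)$.*

*(ii) If $a_0>0$, $\varepsilon\le cb$ and $R\ge1/(a_0\varepsilon)$, then $\mathsf B(A,\varepsilon)\ge c\,\mathsf M$.*

*Proof.* See Appendix A.3.

**Theorem 4.2** (From One Edge to Any Graph). *Suppose Assumptions 1–3 hold, and let $\varepsilon,\gamma\in(0,1]$. Put $\lambda=d\log(4dNR/\varepsilon)$. There is an absolute constant $C$ such that, with $\Lambda=\lambda^{C/\gamma}$,*
$$\mathsf B(A,\varepsilon)\le\lambda^C\Big[\mathsf E_p\Big(\frac{\varepsilon}{a\Lambda}\Big)+p\Big(1+\frac a\varepsilon\Big)^{\gamma}+\mathsf E_d\Big(\frac\varepsilon\Lambda\Big)+\varepsilon^{-\gamma}\Big].$$
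*All clients use the same encoder, which depends on $A$ only through $N$ and $a$. The decoder's output has norm at most 2.*

*Proof.* See Appendix A.2.

**Corollary 4.3.** *Use cross-entropy. Suppose Assumptions 1 and 3 hold for all $W$, and the Jacobians are $\rho$-Lipschitz in $W$. Put $\rho_f=1+2\rho$. From a common initial model, run FedAvg with $I$ local steps and step size $\eta\le1/\rho_f$. Use the upload of Theorem 4.2 once per round and a fresh local sample at each step. Then the averaged iterates satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar W^t)\|^2\le\frac{2(F(\bar W^0)-\inf F)}{\eta T}+\frac{4\rho_f\eta}N+(\varepsilon+4\rho_f\eta I)^2.$$
*For $T\ge\rho_f^2N$, the choices $\eta=\sqrt{N/T}$ and $\varepsilon=(NT)^{-1/4}$ give $O(1/\sqrt{NT}+NI^2/T)$, suppressing $\rho_f$ and the initial gap.*

*Proof.* See Appendix A.4.

**Remark 1.** For neighborhood averaging on a regular graph, $a$ is the reciprocal of the neighborhood size. If that size and $p$ both exceed $1/\varepsilon$, cross-entropy needs an upload only polylogarithmically longer than the one in [1]. On a bounded-degree regular graph, in the range of part (ii), it needs $\Omega(p/\varepsilon)$ bits, even if the graph is an expander. The spectral gap, which governs the analysis of [1], plays no role here.

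**Remark 2.** Theorem 4.2 does not use that members of $\mathcal F$ are gradients. With constant Jacobians, it is a statement about arbitrary bounded Lipschitz tests of sums of independent vectors.

## 5 Layered Hidden Representation Sharing

We describe a scheme with error $4\sqrt d\,\varepsilon$. Let $Q=\lceil R/\varepsilon\rceil$. Each client first rounds $h$ to the grid $\Omega=\frac RQ\{-Q,\dots,Q\}^d$.

It then splits its distribution into $L$ layers, using Lemma A.1. Each layer has a *frame* $(o,v_1,\dots,v_s)$, with $s=O(\lambda)$, in which every point of the layer can be written as
$$h=o+\sum_{i=1}^su_i(h)v_i,\qquad u(h)\in\{0,1\}^s.\tag{3}$$

The client describes each layer twice: by an edge code, and by low-order moments of $u(h)$. The moments suffice when the sum of the other clients is nearly invariant under shifts by the frame vectors. An entropy argument shows that the remaining layers have only polylogarithmic total mass, summed over all clients. Only those layers pay the error of the edge code, and no client needs to know which they are.

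For a target $\zeta\ge\varepsilon$, set
$$L=\Big\lceil\log_2\frac{16N}\varepsilon\Big\rceil,\qquad D=4+\Big\lfloor\frac{\gamma\log(1+1/\zeta)}{\log s}\Big\rfloor,\qquad H=d\log(2NQ^2+1),$$
$$\tau=\frac{\varepsilon}{16N(L+(2s)^D)},\qquad K=2^{13}s^4LD^2H,\qquad\delta=\frac{\zeta}{K^2s^{4/\gamma}}.$$

> **Algorithm 1: the layered code with target $\zeta$.**
> Let layer $l$ have mass $w_l$, and let $\mu_l$ be the conditional law of $(h,J)$ on it. For each $l\in[L]$, send:
> 1. the frame, and $w_l$ rounded down to a multiple of $\tau$;
> 2. the edge code of $\mu_l$ at accuracy $\delta$;
> 3. for each $U\subseteq[s]$ with $|U|<D$, the moment $\mathbb E_{\mu_l}[J\prod_{i\in U}u_i(h)]$, rounded to a fixed $\tau$-net of the unit ball.

A layer of mass zero is given the zero frame and the point mass at $(0,0)$. All choices follow fixed rules.

Each client uploads two layered codes: one for $(h,J)$ with target $\varepsilon/a$, and one for $(h,\mathrm{Id}_d/\sqrt d)$ with target $\varepsilon$. The decoder picks any grid-supported laws consistent with the messages and evaluates (1) on them, with weights rounded as in Appendix A.2.

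## 6 Conclusion

For independent clients, fixed hidden dimension, small error and a large representation range, the upload cost for cross-entropy and logistic heads is determined up to logarithmic factors. The graph enters through its heaviest edge. Three questions remain open: the optimal cost for small $R$, the exact logarithmic factors, and whether an efficient scheme attains the same bounds. We make no privacy claim for the scheme.

## References

[1] S. Wu, M. Zhang, Y. Li, C. Yang, P. Li. Graph federated learning with hidden representation sharing. arXiv:2212.12158.

[2] Y. Yao et al. FedGCN: Convergence-communication tradeoffs in federated training of graph convolutional networks. arXiv:2201.12433.

[3] X. Zhang, M. Hong, J. Chen. GLASU: A communication-efficient algorithm for federated learning with vertically distributed graph data. arXiv:2303.09531.

[4] Z. Guo, W. Wu, C. Chen, L. Zhang, O. Kotevska, R. Madduri. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243.

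[5] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

[6] J. Phillips. Algorithms for ε-approximations of terrains. ICALP, 2008.

[7] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica, 1993.

[8] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[9] Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. FOCS, 2014.

[10] P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman. Fooling functions of halfspaces under product distributions. arXiv:1001.1593.

[11] N. Harms, Y. Yoshida. Downsampling for testing and learning in product distributions. arXiv:2007.07449.

[12] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. Probability Theory and Related Fields, 2015.

[13] I. Diakonikolas, D. Kane, A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. STOC, 2016.

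[14] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[15] A. Basu, P. Kothari, Y. Liu, R. Meka. Sparsifying Cayley graphs on every group. Preprint, 2025.

[16] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. Annals of Probability, 1983.

## A Proofs of Main Results

### A.1 Technical Lemmas

The lemmas below are proved in Appendix B.

A *gauge* is a function $|\cdot|:\mathbb R^d\to[0,\infty)$ with $|0|=0$, $|-x|=|x|$ and $|x+y|\le|x|+|y|$. It need not be homogeneous. For a distribution $\nu$, put
$$V(\nu)=\inf_{z\in\mathbb R^d}\mathbb E_{X\sim\nu}|X-z|^2.$$
We write $\mu^h$ for the $h$-marginal of $\mu$.

**Lemma A.1** (Layers). *There is an integer $2\le s=O(\lambda)$ with the following property. Every distribution $\nu$ on $\Omega$ has $L$ disjoint layers, of masses $w_l$ with $\sum_lw_l\ge1-2^{-L}$. They have frames $o_l\in\Omega$, $v_{li}\in\Omega-\Omega$ satisfying (3), and for every gauge and every $l$,*
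$$w_l\max_i|v_{li}|^2\le64s^2V(\nu).$$

**Lemma A.2** (Smoothing). *Let $Y_j\sim\nu_j$ be finitely many independent, finitely supported vectors, and let $a_j\in\mathbb R$. Suppose every subsum of $\sum_ja_jY_j$ has entropy at most $H$. Then there are gauges $|\cdot|_j$ with $\sum_jV_j(\nu_j)\le8D^2H$ and the following property. For every $t$ and every $f$ bounded in norm by 2, the functions*
$$g_j(x)=\mathbb E f\Big(t+a_jx+\sum_{i\ne j}a_iY_i\Big)\tag{4}$$
*satisfy $\|\Delta_{v_1}\cdots\Delta_{v_D}g_j(x)\|\le2\prod_{q=1}^D|v_q|_j$ for all $x,v_1,\dots,v_D$.*

**Lemma A.3** (Layered Code). *Consider at most $N$ pairs of grid-supported laws $\mu_j,\mu_j'$, where each pair has the same layered code with target $\zeta$. Let $\nu_j\ge\frac12\mu_j^h$ be distributions on $\Omega$. Let $a_j\ge0$ be multiples of $1/(NQ)$, with $\|t\|_\infty+R\sum_ja_j\le R$. For $f\in\mathcal F$ and $g_j$ as in (4),*
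$$\sum_j\Big\|\int J^\top g_j(h)\,d(\mu_j-\mu_j')\Big\|\le\zeta.$$

**Lemma A.4** (Edge Costs). *For the two families of Theorem 4.1 and $0<\delta\le1$, we have $\mathsf E_p(\delta)\le Cp\,\delta^{-\beta}\log^C(4R/\delta)$, where $C$ depends only on $d$.*

**Lemma A.5** (Random Queries). *Let $m\ge1$ and $\Gamma=\{0,\dots,m\}^{d'}$. There is a random pair $(\theta,t)$, with $\theta\in[\frac1{2d'},\frac1{d'}]^{d'}$ and $|t|\le Cm$, such that*
$$\mathbb E\Big(\sum_{x\in\Gamma}u_x\,\sigma(\langle\theta,x\rangle+t)\Big)^2\ge\frac cm\|u\|^2\qquad\text{for all }u\in\mathbb R^\Gamma.$$
*The constants depend only on $d'$. For $d'=1$, one may take $\theta=1$.*

**Lemma A.6** (Estimation). *Let $\xi$ be uniform on $\{\pm1\}^M$. Let $\Pi$ consist of independent coins and a message of $B\le M/3$ bits. Suppose a random query, independent of $(\xi,\Pi)$, determines a matrix $X$ with $\mathbb EX^\top X\succeq\omega\,\mathrm{Id}$. Then every estimate of $X\xi$ from $\Pi$ and the query has mean squared error at least $\omega M/2$.*

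### A.2 Proof of Theorem 4.2

**Length.** The quantities $s,L,D,H$ and $\log(1/\tau)$ are all $O(\lambda)$. Since $\lambda>2$, this gives $\delta\ge\zeta\lambda^{-C/\gamma}$.

Each layer has at most $s^D\le s^4(1+1/\zeta)^\gamma$ moments. The unit ball of $\mathbb R^{d\times p}$ has a $\tau$-net of size at most $(3/\tau)^{dp}$. A frame and a mass take $\lambda^{O(1)}$ bits. Hence a layered code has length at most
$$\lambda^C\big[\mathsf E_p(\zeta\lambda^{-C/\gamma})+p(1+1/\zeta)^\gamma\big].$$
The two uploaded codes together have the claimed length.

**Rounding.** Fix a query $(k,h_k,J_k,f)$. For $j\ne k$, round $A_{kj}$ down to a multiple $a_j$ of $1/(NQ)$, and put $a_k=A_{kk}$. Let $\mu_j$ now denote the law after rounding $h_j$, and let $\mu_j'$ be the decoder's choice. Let $\mu_k=\mu_k'$ be the point mass at $(h_k,J_k)$. Define
$$\tilde G(\mu)=\sum_jA_{kj}\int J^\top g_j(h)\,d\mu_j,\qquad g_j(x)=\mathbb E_\mu f\Big(a_jx+\sum_{i\ne j}a_ih_i\Big),$$
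and define $\tilde G(\mu')$ and $g_j'$ likewise. The decoder outputs $\tilde G(\mu')$, whose norm is at most 2.

The two roundings move the argument of $f$ by at most $2\varepsilon$ in each coordinate. Thus $\|G_k-\tilde G(\mu)\|\le2\sqrt d\,\varepsilon$.

**Decoding error.** We have
$$\tilde G(\mu)-\tilde G(\mu')=\sum_{j\ne k}A_{kj}\int J^\top g_j\,d(\mu_j-\mu_j')+\sum_jA_{kj}\int J^\top(g_j-g_j')\,d\mu_j'.\tag{5}$$
Apply Lemma A.3 to the first code, with $\nu_j=\mu_j^h$ and $t=a_kh_k$. The first sum in (5) then has norm at most $a\cdot\varepsilon/a=\varepsilon$.

For the second sum, fix $j$ and a point $x$ in the support of $(\mu_j')^h$. Let $\mathcal T=[N]\setminus\{j,k\}$. Put $t=a_jx+a_kh_k$ if $j\ne k$, and $t=a_kh_k$ otherwise. For $u\in[0,1]$, take independent $Y_i\sim\nu_i^u=(1-u)\mu_i^h+u(\mu_i')^h$, and set
$$\Phi(u)=\mathbb Ef\Big(t+\sum_{i\in\mathcal T}a_iY_i\Big).$$
Then $\Phi(0)=g_j(x)$ and $\Phi(1)=g_j'(x)$. By multilinearity,
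$$\Phi'(u)=\sum_{i\in\mathcal T}\int g_i^u(h)\,d(\mu_i'-\mu_i),$$
where $g_i^u$ is (4) for the laws $\nu^u$.

For $u\le1/2$, Lemma A.3 applied to the second code gives $\|\Phi'(u)\|\le\sqrt d\,\varepsilon$. For $u\ge1/2$, exchange the roles of $\mu$ and $\mu'$. Hence $\|g_j(x)-g_j'(x)\|\le\sqrt d\,\varepsilon$, and the second sum in (5) obeys the same bound.

The total error is at most $4\sqrt d\,\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(4\sqrt d)$ changes only $C$, because $\lambda\ge\max\{2,d\}$. ∎

### A.3 Proof of Theorem 4.1

Part (i) follows from Theorem 4.2 with $\gamma=1\le\beta$, Lemma A.4, and the monotonicity of $\mathsf E_p$.

For part (ii), we prove one lower bound for each term of $\mathsf M$. Constants depend only on $d$. Let $d'=1$ for cross-entropy and $d'=d$ for logistic heads, so that $\beta=2d'/(d'+1)$.

**The term $p$.** Take a row $k$ attaining $b$. Set all representations to zero, $J_k=0$, and $J_j=e_1\xi_j^\top/\sqrt p$ for $j\ne k$, where $\xi_j\in\{\pm1\}^p$. Both families contain an $f$ with $f_1(0)\ge1/(2d)$, and
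$$G_k=f_1(0)\sum_{j\ne k}A_{kj}\xi_j/\sqrt p.$$

Suppose $B\le p/6$. Each client has a set $\mathcal C_j\subseteq\{\pm1\}^p$, of density at least $2^{-B}$, on which its message is constant. Let $u$ be a uniform sign vector, and let $\bar d_j$ be its expected Hamming distance to $\mathcal C_j$. The bounded differences inequality gives $2^{-B}\le\exp(-2\bar d_j^{\,2}/p)$, so $\bar d_j\le p/4$.

Let $\xi_j^+$ and $\xi_j^-$ maximize and minimize $\langle u,\cdot\rangle$ on $\mathcal C_j$. By the symmetry of $u$, we get $\mathbb E\langle u,\xi_j^+-\xi_j^-\rangle=2(p-2\bar d_j)\ge p$. So for some $u$, the inputs $(\xi_j^+)$ and $(\xi_j^-)$ have the same messages but values of $G_k$ at least $b/(2d)$ apart. This is impossible when $\varepsilon<b/(4d)$.

**A common construction.** Fix a row $k$, and let $j\ne k$ maximize $A_{kj}$. All clients other than $j$ and $k$ have $h=0$. Take $\Gamma$ and $(\theta,t)$ from Lemma A.5, and put $n=|\Gamma|$.

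- For cross-entropy, use label 2, $h_k=(t+\log(d-1))e_1/A_{kk}$, and $h^{(x)}=xe_1/A_{kj}$.
- For logistic heads, use the head $(\theta,t)$, $h_k=0$, and $h^{(x)}=x/A_{kj}$.

These points lie in $[-R,R]^d$ whenever $m\le c/\varepsilon$. Put $\phi_x=f_1(A_{kk}h_k+A_{kj}h^{(x)})$. It equals $\sigma(x+t)$ in the first case and $\theta_1\sigma(\langle\theta,x\rangle+t)$ in the second. By Lemma A.5,
$$\mathbb E\,\phi\phi^\top\succeq(c/m)\,\mathrm{Id}.\tag{6}$$

**The term $p(a/\varepsilon)^\beta$.** Choose the row so that $A_{kj}=a$. Let client $j$ be uniform on the pairs $(h^{(x)},e_1\xi_x^\top/\sqrt p)$, where the $\xi_x\in\{\pm1\}^p$ are independent and uniform. All other Jacobians are zero. Then
$$G_k=\frac a{n\sqrt p}\sum_x\phi_x\xi_x.$$
If $B\le np/3$, then (6) and Lemma A.6 give
$$\varepsilon^2\ge\frac{ca^2}{n^2pm}\cdot\frac{np}2\ge c'a^2m^{-d'-1}.$$
Take $m=\lfloor c''(a/\varepsilon)^{2/(d'+1)}\rfloor$ with $c''$ small. If $m\ge1$, the last inequality fails, so $B>np/3=\Omega(p(a/\varepsilon)^\beta)$. If $m=0$, this term is $O(p)$ and is already covered.

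**The term $\varepsilon^{-\beta}$.** Choose a row with sum one, and give every client the Jacobian $e_1e_1^\top$. For uniform signs $\xi_x$, client $j$ puts mass $(1+\xi_x)/(2n)$ on $h^{(x)}$ for each $x\ne0$, and the rest on $h^{(0)}$. The first coordinate of $G_k$ is a known function of the query plus
$$\frac1{2n}\sum_{x\ne0}\xi_x(\phi_x-\phi_0).$$
Apply (6) to vectors with $u_0=-\sum_{x\ne0}u_x$. This shows that Lemma A.6 applies with $M=n-1$ and $\omega=c/(4n^2m)$. So $B\le(n-1)/3$ forces $\varepsilon^2\ge c'm^{-d'-1}$. Take $m=\lfloor c''\varepsilon^{-2/(d'+1)}\rfloor$, which is at least one for small $\varepsilon$. Then $B=\Omega(\varepsilon^{-\beta})$.

The largest of the three bounds is $\Omega(\mathsf M)$. ∎

The two applications of Lemma A.6 also cover randomized schemes with root mean squared error $\varepsilon$ on each query.

### A.4 Proof of Corollary 4.3

If each client's parameter moves by at most $r$, the integrand in (1) moves by at most $\rho_fr$. In particular, $F$ is $\rho_f$-smooth.

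Decoded gradients have norm at most 2. Every local model and the last broadcast model are therefore within $4\eta I$ of $\bar W^t$. Let $m^t$ be the mean of the averaged decoded gradient, conditional on the past. Then
$$\|m^t-\nabla F(\bar W^t)\|\le\varepsilon+4\rho_f\eta I.$$
The conditional variance is at most $4/N$, because the local samples are independent. Smoothness and $\eta\rho_f\le1$ give
$$\mathbb E[F(\bar W^{t+1})\mid\text{past}]\le F(\bar W^t)-\frac\eta2\|\nabla F(\bar W^t)\|^2+\frac\eta2\|m^t-\nabla F(\bar W^t)\|^2+\frac{2\rho_f\eta^2}N.$$
Take expectations and sum over $t$. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Say that $x_1,\dots,x_m$ *span* $x$ if $x=\sum_ic_ix_i$ with $c_i\in\{-1,0,1\}$ and $\sum_ic_i=1$.

Suppose no term of a sequence $x_1,\dots,x_m\in\Omega$ is spanned by its predecessors. Then the pairs $(|U|,\sum_{i\in U}x_i)$ for $U\subseteq[m]$ are distinct. Otherwise we could subtract two equal pairs and solve for the last surviving term. Thus
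$$2^m\le(m+1)(2mQ+1)^d,$$
so $m\le r$ for a positive integer $r=O(d\log(2dQ))$. By passing to a subsequence, any sequence in $\Omega$ has at most $r$ terms not spanned by their predecessors. Put $s=2r$.

**One layer.** Let $X_1,X_2,\dots$ be i.i.d. from a distribution $\nu'$ on $\Omega$. The probability that $X_i$ is not spanned by its predecessors is nonincreasing in $i$, and these probabilities sum to at most $r$. For $i=4r+1$, the probability is therefore at most $1/4$.

Let $S$ be the set of support points that $X_1,\dots,X_{4r}$ span with probability at least $1/2$. Markov's inequality gives $\nu'(S)\ge1/2$.

If $x$ is spanned, then $x-z=\sum_ic_i(X_i-z)$ for every $z$. Hence $|x-z|\le\sum_{i\le4r}|X_i-z|$ for every gauge. Taking expectations gives
$$|x-z|\le8r\,\mathbb E|X_1-z|\qquad(x\in S).\tag{7}$$

Go through $S$ in a fixed order, keeping each point not spanned by those already kept. This leaves at most $r$ points $y_i$, which span all of $S$. Take $o=y_1$, and let the frame vectors be $\pm(y_i-o)$, padded with zeros. Then (3) holds. By (7), each frame vector $v$ satisfies $|v|^2\le64s^2V(\nu')$.

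**All layers.** Apply this construction $L$ times, each time to $\nu$ conditioned on the points not yet removed. The remaining mass at least halves at each step. If it is $m_l\ge w_l$ before step $l$, then $m_lV(\nu')\le V(\nu)$, which proves the claimed inequality. If no mass remains, use empty layers. ∎

### B.2 Proof of Lemma A.2

Partition the indices into $P_1,\dots,P_D$. Let $\pi_{jq}$ be the law of $\sum_{i\in P_q\setminus\{j\}}a_iY_i$, and let $\pi_{jq}^v$ be its translate by $a_jv$. Define the gauges
$$|v|_{jq}=\|\pi_{jq}^v-\pi_{jq}\|_1,\qquad|v|_j=\max_q|v|_{jq}.$$
The value $\Delta_{v_1}\cdots\Delta_{v_D}g_j(x)$ is the integral of $f(t+a_jx+\cdot)$ against the convolution of the $D$ signed measures $\pi_{jq}^{v_q}-\pi_{jq}$. The total variation norm is submultiplicative under convolution. This proves the bound on differences for every partition.

Let
$$\iota_{jq}=\mathrm{MI}\Big(Y_j;\ a_jY_j+\sum_{i\in P_q\setminus\{j\}}a_iY_i\Big),\qquad\bar\pi_{jq}=\mathbb E\,\pi_{jq}^{Y_j}.$$
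Pinsker's inequality gives $\mathbb E\|\pi_{jq}^{Y_j}-\bar\pi_{jq}\|_1^2\le2\iota_{jq}$. For an independent copy $Y_j'$, the triangle inequality then gives $\mathbb E|Y_j-Y_j'|_{jq}^2\le8\iota_{jq}$. Therefore
$$V_j(\nu_j)\le\mathbb E|Y_j-Y_j'|_j^2\le8\sum_q\iota_{jq}.$$

Put $Z_q=\sum_{i\in P_q}a_iY_i$. Since the $Y_j$ are independent,
$$\sum_{j\in P_q}\iota_{jq}=\sum_{j\in P_q}\mathrm{MI}(Y_j;Z_q)\le\mathrm{MI}\big((Y_j)_{j\in P_q};Z_q\big)\le H.$$

Now assign each index to a uniformly random part, independently. The quantity $\iota_{jq}$ depends only on $P_q\setminus\{j\}$, so it is independent of the event $j\in P_q$. Hence
$$\mathbb E\sum_j\iota_{jq}=D\,\mathbb E\sum_{j\in P_q}\iota_{jq}\le DH.$$
Summing over $q$, some partition has $\sum_{j,q}\iota_{jq}\le D^2H$. ∎

### B.3 Proof of Lemma A.3

Every subsum lies in $\frac R{NQ^2}\mathbb Z^d\cap[-R,R]^d$, so its entropy is at most $H$. Take the gauges of Lemma A.2.

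Fix a client $j$ and a layer $l$. The laws $\mu_{jl}$ and $\mu_{jl}'$ share a frame $(o,v_1,\dots,v_s)$. Put
$$\chi_{jl}=\max_i|v_i|_j,\qquad e_{jl}=\Big\|\int J^\top g_j\,d(\mu_{jl}-\mu_{jl}')\Big\|.$$

**Bound from the edge code.** The function $g_j$ is an average of functions $f(a_j\cdot+t')$ with $t'\in[-R,R]^d$. Hence $e_{jl}\le\delta$.

**Bound from the moments.** Write $\Delta_U=\prod_{i\in U}\Delta_{v_i}$. For $S\subseteq[s]$, expand $\prod_{i\in S}(1+\Delta_{v_i})$, and group the terms of order at least $D$ by their $D$ smallest indices. This gives
$$g_j\Big(o+\sum_{i\in S}v_i\Big)=\sum_{\substack{U\subseteq S\\|U|<D}}\Delta_Ug_j(o)+\sum_{\substack{U\subseteq S\\|U|=D}}\Delta_Ug_j\Big(o+\sum_{\substack{i\in S\\ i>\max U}}v_i\Big).$$
Apply this with $S=\{i:u_i(h)=1\}$, under each of the two laws.

By Lemma A.2, the second sum has norm at most $2(s\chi_{jl})^D$. The integral of $J^\top$ times the first sum depends only on the moments in Algorithm 1. For the two laws, each such moment differs by at most $2\tau$. Since $\|\Delta_Ug_j(o)\|\le2^{|U|+1}$,
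$$e_{jl}\le4(s\chi_{jl})^D+4\tau(2s)^D.$$

Combine the two bounds using $\min\{\delta,x^D\}\le\delta^{1-2/D}x^2$:
$$e_{jl}\le4\delta^{1-2/D}s^2\chi_{jl}^2+4\tau(2s)^D.\tag{8}$$

**Summation.** The hypothesis $\nu_j\ge\frac12\mu_j^h$ gives $V_j(\mu_j^h)\le2V_j(\nu_j)$. By Lemmas A.1 and A.2,
$$\sum_{j,l}w_{jl}\chi_{jl}^2\le64s^2L\cdot16D^2H.\tag{9}$$

The measure $\mu_j-\mu_j'$ differs from $\sum_lw_{jl}(\mu_{jl}-\mu_{jl}')$ by a signed measure of norm at most $L\tau+2^{1-L}$. Also $\|J^\top g_j\|\le2$. By (8) and (9), the sum in the lemma is at most
$$\frac K2\,\delta^{1-2/D}+4N\tau(2s)^D+2N(L\tau+2^{1-L}).$$

The last two terms total at most $\varepsilon/2\le\zeta/2$. The choice of $D$ gives $\zeta^{-1/D}\le s^{1/\gamma}$ and $1-2/D\ge1/2$. Therefore
$$\delta^{1-2/D}\le\zeta\,s^{2/\gamma}\,(K^2s^{4/\gamma})^{-1/2}=\zeta/K,$$
and the first term is at most $\zeta/2$. ∎

### B.4 Proof of Lemma A.4

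A *$\delta$-approximation* of a finitely supported distribution is a multiset of support points whose empirical distribution gives each set in a given family its probability to within $\delta$. In fixed dimension, such multisets exist with the following sizes:

- $O(\delta^{-1}\log^{O(1)}(2/\delta))$ for axis-parallel boxes [6];
- $O(\delta^{-2d/(d+1)}\log^{O(1)}(2/\delta))$ for halfspaces in $\mathbb R^d$ [7].

Each coordinate of $x\mapsto f(\alpha x+t)$ has the form $c_0+c_1\Pr[x\in\mathcal R]$, with $|c_1|\le1$ and a random set $\mathcal R$. For logistic heads, $\mathcal R$ is a halfspace, possibly trivial, because $\sigma$ is a distribution function. For cross-entropy, let $Z_i$ be independent standard Gumbel variables. Then
$$\operatorname{softmax}_i(z)=\Pr[z_{i'}-z_i\le Z_i-Z_{i'}\text{ for all }i'].$$
So $\mathcal R$ is the preimage of a box under the fixed map $x\mapsto(x_{i'}-x_i)_{i,i'}\in\mathbb R^{d^2}$.

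Round $h$ to a grid of mesh at most $\delta$, which changes (2) by $O(\delta)$. The positive and negative parts of the entries of $J$ define $2dp$ measures on this grid, with masses $m_{iq}^\pm=\mathbb EJ_{iq}^\pm$. Their mass vector satisfies $\|m\|\le1$.

Send a $\delta$-approximation of each nonzero measure after normalization, using $O(\log(4R/\delta))$ bits per point. Also send a net point $\hat m$ within $\delta$ of $m$, using $O(p\log(4/\delta))$ bits.

These data determine coordinate $q$ of the rounded value of (2) to within
$$\sum_{i,\pm}\big(\delta\,m_{iq}^\pm+2|m_{iq}^\pm-\hat m_{iq}^\pm|\big).$$
The Euclidean norm of these errors over $q$ is at most $3\sqrt{2d}\,\delta$. Two laws with the same codeword therefore have values of (2) within $O(\delta)$. Rescale $\delta$ by a constant. ∎

### B.5 Proof of Lemma A.5

We use the Fourier method of discrepancy theory [8]. Let $\psi(t)=\sigma(t+1)-\sigma(t)$. Then
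$$|\psi(t)|\le e^{1-|t|},\qquad|\hat\psi(\omega)|=\frac{2\pi|\sin(\omega/2)|}{|\sinh\pi\omega|}.$$
Put $\Phi_\theta(t)=\sum_xu_x\sigma(\langle\theta,x\rangle+t)$ and $U(y)=\sum_xu_xe^{i\langle y,x\rangle}$. Plancherel's identity gives
$$\int_{\mathbb R}\big(\Phi_\theta(t+1)-\Phi_\theta(t)\big)^2dt=\frac1{2\pi}\int_{\mathbb R}|\hat\psi(\omega)|^2|U(\omega\theta)|^2d\omega.\tag{10}$$

If $d'=1$, take $\theta=1$ and restrict to $|\omega|\le\pi$, where $|\hat\psi|$ is bounded below. Parseval's identity shows that (10) is at least $c\|u\|^2$.

If $d'>1$, take $\theta$ uniform on $[\frac1{2d'},\frac1{d'}]^{d'}$ and restrict to $\omega\in[4\pi d'+1,4\pi d'+2]$. Again $|\hat\psi|$ is bounded below. The point $\omega\theta$ is uniform on a cube of side between $2\pi$ and $2\pi+1$. Parseval's identity gives $\mathbb E_\theta|U(\omega\theta)|^2\ge c'\|u\|^2$, so the expectation of (10) is at least $c\|u\|^2$.

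Since $0\le\langle\theta,x\rangle\le m$, the range $|t|>t_*$ contributes at most $(m+1)^{d'}e^{2+2m-2t_*}\|u\|^2$ to (10). For $t_*=Cm$ with $C$ large, this is at most $c\|u\|^2/2$. Consequently,
$$4\,\mathbb E_\theta\int_{-t_*}^{t_*+1}\Phi_\theta(t)^2dt\ge\frac c2\|u\|^2.$$
Take $t$ uniform on $[-t_*,t_*+1]$, independently of $\theta$. ∎

### B.6 Proof of Lemma A.6

The best estimate is $X\,\mathbb E[\xi\mid\Pi]$. Since the query is independent of $(\xi,\Pi)$, its mean squared error is at least
$$\omega\sum_i\Big(1-\mathbb E\big(\mathbb E[\xi_i\mid\Pi]\big)^2\Big).$$
Pinsker's inequality gives $\mathbb E(\mathbb E[\xi_i\mid\Pi])^2\le2\,\mathrm{MI}(\xi_i;\Pi)$. Independence of the signs gives $\sum_i\mathrm{MI}(\xi_i;\Pi)\le B\log2$. The error is therefore at least $\omega(M-2B\log2)\ge\omega M/2$. ∎
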